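# A $\sqrt{8/3}$ Lower Bound for the Euclidean Bottleneck Steiner Tree Problem in $\mathbb R^d$, $d\ge3$, Tight for Two Branching Points per Full Component

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Euclidean bottleneck Steiner tree problem (EBSTP), at most $k$ Steiner points are placed so that given terminals can be joined by a tree whose longest edge is as short as possible. Braun, Fampa, Maculan and Pinto formulate the problem in $\mathbb R^d$ as a mixed-integer conic program and leave open how far its root gap can be closed. We prove that, for every fixed $d\ge3$, the EBSTP is NP-hard to approximate within any factor below $\sqrt{8/3}\approx1.633$. The previous bound was $\sqrt2$. Unless P = NP, every polynomial-time lower bound therefore leaves a worst-case root gap above $38.7\%$. The constant is exact for trees with at most two branching Steiner points in each full component: for these trees we give a deterministic $(\sqrt{8/3}+\varepsilon)$-approximation in every dimension. For unrestricted trees we do not determine the threshold, but we determine the asymptotic price of a smaller factor $\gamma\ge1$. In fixed dimension $d\ge3$, and unless P = NP, the best achievable multiplier of the Steiner budget is $(1+o(1))\ln A$ as $A\to\infty$, where $A$ is the largest number of unit vectors at pairwise distance greater than $\gamma$.

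## 1 Introduction

A bottleneck Steiner tree connects $p$ terminals in $\mathbb R^d$ through at most $k$ additional points and minimizes the length of its longest edge. The problem models relay placement when transmission range is the limiting resource. We denote its optimal value by $L^\star_{\le k}$.

Braun et al. [2026] give exact mixed-integer second-order cone formulations for every dimension. Their continuous relaxation is often zero, in which case the root bound comes entirely from constants computed in preprocessing. One of these is the clustering bound $L^\star_{\le k}\ge e_k/2$, where $e_k$ is the $k$th longest edge of a terminal minimum spanning tree. They report median root gaps between $0.42$ and $0.55$ and name closing this gap as their main open problem. We ask how much any efficient computation can achieve in the worst case.

Approximation results have mostly concerned the plane. Wang and Du [2002] proved hardness below $\sqrt2$ and gave a $2$-approximation, whose argument works in any metric space; see also Abu-Affash [2010]. Wang and Li [2002] obtained $1.866$. Du, Wang and Xu [2001] obtained a randomized $(\sqrt3+\varepsilon)$-approximation from 3-restricted trees and the hypergraph spanning tree algorithm of Prömel and Steger [2000]. Li, Zhu and Ma [2004] showed that $\sqrt2$ is the planar threshold when no two Steiner points may be adjacent. We know of no hardness factor above $\sqrt2$ in any Euclidean dimension.

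For the dual problem, which minimizes the number of Steiner points under an edge bound, Cohen and Nutov [2013] obtain the ratio $1+\ln(\Delta-1)+\varepsilon$, where $\Delta$ is the strict kissing number. Recent exact algorithms [Bandyapadhyay et al., 2024; Woo and Shin, 2026] are planar, and the high-dimensional hardness of Bartlmae [2026] concerns total length.

Throughout, $\alpha:=\sqrt{8/3}$, the edge length of the regular tetrahedron inscribed in the unit sphere. Our contributions are as follows.

- We prove that the EBSTP is NP-hard to approximate within any factor below $\alpha$, for every fixed $d\ge3$. This limits every polynomial-time root bound (Section 4.2).

- For fixed $d\ge3$ and rational $1\le\gamma<\alpha$, we show that the factor $\gamma$ is achievable with $\ln A+4$ times as many Steiner points. For large $A$, it is not achievable with $\ln A-O(\ln\ln A)$ times as many unless P = NP. At $\gamma=1$, the ratio of Cohen and Nutov is therefore asymptotically optimal as $d\to\infty$ (Section 4.3).

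- We prove that $\alpha$ is the exact threshold, for every fixed $d\ge3$, when each full component has at most two Steiner points of degree at least three. Degrees and the number of degree-two points are unrestricted. The 3-restricted method cannot reach $\alpha$ on this class (Section 3). Our algorithm extends the semi-local optimization of Duh and Fürer [1997] from set cover to graphic matroids (Section 5).

Section 2 fixes the terminology and proves two lemmas. Section 3 gives the examples that rule out the 3-restricted method. Sections 4 and 5 contain the lower bounds and the matching algorithm, and Section 6 lists what remains open.

**Notation.**

| Symbol | Description |
|---|---|
| $P$, $p$, $k$ | terminal set, its size, Steiner budget |
| $L^\star_{\le k}$ | optimal bottleneck value |
| $L^{(2)}_{\le k}$ | optimal bottleneck value over 2-branching trees |
| $s(R)$ | fewest Steiner points in a tree with bottleneck at most $R$ |
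| $c_r$ | number of $r$-clusters of $P$ |
| $A(d,\gamma)$ | most unit vectors in $\mathbb R^d$ with pairwise distances $>\gamma$ |

## 2 Problem definition and basic properties

Terminals are distinct rational points. A *tree* is an abstract tree that contains the terminals and whose other vertices, the Steiner points, are placed in $\mathbb R^d$. We allow Steiner points to coincide with other vertices, which does not change $L^\star_{\le k}$. Steiner leaves can be deleted, so we assume there are none. Algorithms output an evenly subdivided segment as its endpoints and its number of pieces.

A *full component* is a maximal connected set of Steiner points, together with its incident edges and adjacent terminals. A Steiner point of degree at least three is a *branching point*. A tree is *2-branching* if each full component has at most two branching points. It is *3-restricted* if each full component has at most three terminals.

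The *$r$-clusters* of $P$ are the components of the graph that joins terminals at distance at most $r$.

**Lemma 2.1.** *Let $\gamma\ge1$, and let $a,b$ lie within distance $h$ of $u$, with $\|a-b\|>\gamma h$. Then $a,b\ne u$, and the unit directions $w_a,w_b$ from $u$ to $a,b$ satisfy $\|w_a-w_b\|>\gamma$. For $\gamma=\alpha$, this says $\langle w_a,w_b\rangle<-1/3$.*

*Proof.* Since $\|a-b\|>h$, neither point is $u$. The convex function $(s,t)\mapsto\|sw_a-tw_b\|$ attains its maximum over $[0,h]^2$ at a corner. Hence $\gamma h<\|a-b\|\le h\max\{1,\|w_a-w_b\|\}$. ∎

Thus a unit ball meets at most $A(d,\gamma)$ of the $\gamma$-clusters. Four unit vectors with pairwise inner products below $-1/3$ would have a sum of negative squared norm. Together with the regular tetrahedron, this gives, for $d\ge3$,
$$A(d,\gamma)\ge4\iff\gamma<\alpha. \tag{1}$$

The next lemma is a form of the factor-two bound of Wang and Du [2002]. Its first term alone gives the clustering bound.

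**Lemma 2.2.** *If a tree with bottleneck at most $1$ has $k$ Steiner points, then $\sum_{i\ge1}(c_{2i}-1)\le k$.*

*Proof.* Suppose $c_{2i}\ge2$, and let $K$ be a $2i$-cluster. A tree path from $K$ to another terminal contains a vertex whose distance from $K$ lies in $(i-1,i]$. Every terminal outside $K$ is farther than $i$ from this vertex, so the vertex is a Steiner point. Its distance from $P$ determines $i$, and its nearest terminal then determines $K$. Different pairs $(i,K)$ therefore give different Steiner points. ∎

## 3 Structural differences between 2-branching and 3-restricted trees

The planar algorithms of Du et al. and Li et al. optimize over 3-restricted trees. From dimension three on, this loses more than $\alpha$ even against 2-branching trees. The first example is the octahedron, one of the test instances of Braun et al.

**Proposition 3.1.** *For $k=2$, the best 3-restricted tree can have bottleneck greater than $1.699\,L^{(2)}_{\le k}$ in $\mathbb R^3$, and at least $\sqrt3\,L^{(2)}_{\le k}$ in $\mathbb R^5$ (with real coordinates).*

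*Proof.* A 3-restricted tree with two Steiner points and no terminal–terminal edge spans at most five terminals. On six terminals, its bottleneck is therefore at least the smallest terminal distance.

For the six points $\pm(1,0,0)$, $\pm(0,1,0)$, $\pm(0,0,1)$, this distance is $\sqrt2$. Two adjacent Steiner points at $\pm0.24\,(1,1,1)$, each joined to three terminals, give bottleneck $\sqrt{0.6928}<\sqrt2/1.699$.

In $\mathbb R^5$, take two Steiner points at distance $1$. Center an equilateral triangle of circumradius $1$ at each, in planes orthogonal to each other and to the segment between the centers. All terminal distances equal $\sqrt3$. ∎

## 4 Lower bounds

### 4.1 Embedding set cover

As in Wang and Du [2002], chains of closely spaced terminals act as wires. In dimension three the wires can avoid each other, and any spherical code can serve as a junction.

**Lemma 4.1.** *Fix $d\ge3$, $1\le\gamma<2$ and $r\le A(d,\gamma)-1$. Given a set cover instance with sets of size at most $r$ and optimum $\kappa$, one can construct in polynomial time a set $P\subset\mathbb Q^d$ with*
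$$s(1)=s(\gamma)=\kappa .$$
*The value $s(1)$ is attained by a tree with no two adjacent Steiner points. Any tree with bottleneck at most $\gamma$ yields, in polynomial time, a cover with no more sets than the tree has Steiner points.*

*Proof.* Let the elements be $1,\dots,n$ and the sets $X_1,\dots,X_m$, and put $X_j^+:=X_j\cup\{0\}$. Rational points are dense on the sphere, so we can fix $r+1$ rational unit vectors with pairwise distances greater than $\gamma$. Let $D$ be a common denominator. For each $j$, assign distinct vectors $w_{ij}$ among them to the indices $i\in X_j^+$.

*The drawing.* Let $o_j:=(3Dj,0,\dots,0)$ and $b_{ij}:=o_j+Dw_{ij}$. Call $[o_j,b_{ij}]$ a *spoke* of class $i$, and let $I$ be the number of spokes. Two spokes meet only if they share their center $o_j$.

For $i=0,\dots,n$ in turn, choose a point $z_i$ and add the *connectors* $[b_{ij},z_i]$, also of class $i$. We require them to avoid all existing segments of other classes. By induction, $b_{ij}$ lies on no such segment $e$. Its connector can then meet $e$ only if $z_i$ lies in the affine hull of $e\cup\{b_{ij}\}$, a flat of dimension at most two. There are at most $2I^2$ such flats. Each contains at most three points of the curve $(t,t^2,t^3,0,\dots,0)$, so some integer $1\le t\le6I^2+1$ gives a valid $z_i$.

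All endpoints have integer coordinates, bounded in absolute value by some $B$ polynomial in $I$. The squared distance between two disjoint segments is a positive ratio of integer Gram determinants, with denominator at most $(4dB^2)^2$. Scale the drawing by $16dB^2$. Disjoint segments are now at distance at least $4>2\gamma$.

*The terminals.* Delete from every spoke the points at distance less than $1$ from its center. Along what remains of each segment, place rational terminals at spacing at most $1$, including both endpoints. Let $P_i$ be the terminals of class $i$. The total number is polynomial, and each $P_i$ is connected by edges of length at most $1$.

Two terminals of different classes at distance at most $2\gamma$ must lie on spokes with a common center. Relative to this center they are $tw$ and $t'w'$ with $t,t'\ge1$, and
$$\|tw-t'w'\|^2=(t-t')^2+tt'\|w-w'\|^2>\gamma^2 .$$
So different classes are more than $\gamma$ apart. Moreover, the classes met by any ball of radius $\gamma$ all belong to a single $X_j^+$.

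*Correctness.* Given a cover, put a Steiner point at the center of each chosen set. It is at distance $1$ from $P_0$ and from $P_i$ for every $i$ in that set. A spanning tree of the resulting graph shows $s(1)\le\kappa$, and its Steiner points are pairwise nonadjacent.

Conversely, in a tree with bottleneck at most $\gamma$, every class has a Steiner neighbor. Replace each Steiner point by a set that contains all the nonzero classes adjacent to it. These sets form a cover, so $\kappa\le s(\gamma)\le s(1)$. ∎

### 4.2 Hardness of approximation and the root gap

**Theorem 4.2.** *For every fixed $d\ge3$ and $1\le\gamma<\sqrt{8/3}$, it is NP-hard to distinguish between*

1. *$L^\star_{\le k}\le1$, witnessed by a tree with no two adjacent Steiner points, and*
2. *$L^\star_{\le k}>\gamma$.*

*Proof.* By (1), Lemma 4.1 applies with $r=3$. Deciding whether $\kappa\le k$ is NP-hard for sets of size three [Karp, 1972]. ∎

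Braun et al. measure the root gap as $(U-\ell)/U$, where $\ell$ is the root bound and $U\ge L^\star_{\le k}$ is a heuristic value.

**Corollary 4.3.** *Fix $d\ge3$ and assume P ≠ NP. For every polynomial-time computable lower bound $\ell$, the supremum of the root gap over all instances is at least $1-\sqrt{3/8}>0.387$, even if $U=L^\star_{\le k}$.*

*Proof.* Otherwise $\ell\ge cL^\star_{\le k}$ on all instances, for some $\sqrt{3/8}<c\le1$. Choose $1/c<\gamma<\alpha$. Then $\ell\le1$ in the first case of Theorem 4.2 and $\ell>1$ in the second. ∎

The corollary covers any relaxation or family of cluster inequalities that can be optimized in polynomial time. It is a worst-case statement and does not concern particular benchmarks.

### 4.3 The price of a smaller factor

A *$(\gamma,\beta)$-algorithm* runs in polynomial time and returns a tree with bottleneck at most $\gamma$ and at most $\beta\,s(1)$ Steiner points. By scaling and bisection, it yields a tree with bottleneck at most $(\gamma+\varepsilon)L^\star_{\le k}$ and at most $\beta k$ Steiner points.

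**Theorem 4.4.** *There are absolute constants $c,A_0,\delta>0$ with the following property. Fix $d\ge3$ and a rational $1\le\gamma<\alpha$, and let $A:=A(d,\gamma)$.*

1. *There is a $(\gamma,\ln A+4)$-algorithm.*
2. *Unless P = NP, there is no $(\gamma,1+\delta)$-algorithm and, if $A\ge A_0$, no $(\gamma,\ln A-c\ln\ln A)$-algorithm.*

*Proof.* Part 2 follows from Lemma 4.1 and two known results. Vertex cover in cubic graphs, a case of set cover with sets of size three, is APX-hard [Alimonti and Kann, 2000]. Unless P = NP, set cover with sets of size at most $r$ cannot be approximated within $\ln r-O(\ln\ln r)$ [Trevisan, 2001].

For part 1 we use the standard greedy rule. Start with the $\gamma$-clusters as groups, each spanned by edges of length at most $\gamma$. While some unit ball meets at least two groups, take one that meets the most, and merge these groups through a Steiner point at its center. It suffices to try the centers of the smallest enclosing balls of at most $d+1$ terminals. The final groups are the $2$-clusters. Join them by the minimum spanning tree edges longer than $2$, subdivided into pieces of length at most $1$.

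Let $k:=s(1)$. The case $k=0$ is trivial. When there are $g\ge2$ groups, each has a Steiner neighbor in an optimal tree. So initially $g\le Ak$, and at every stage some unit ball meets at least $g/k$ groups. While $g>k$, each step therefore multiplies $g-k$ by at most $1-1/k$. After at most $\lceil k\ln A\rceil$ steps we have $g\le2k$, and every later step lowers $g$. Hence the number of steps plus $c_2-1$ is at most $k\ln A+2k$.

The subdivided edges use
$$(c_2-1)+\sum_{j\ge2}(c_j-1)\le(c_2-1)+2k$$
Steiner points, by Lemma 2.2 and the monotonicity of $c_j$. The total is at most $(\ln A+4)k$. ∎

Standard bounds for spherical codes [Conway and Sloane, 1999] make this explicit, assuming P ≠ NP. For fixed $1\le\gamma<\sqrt2$ we have $A=2^{\Theta(d)}$, so the best multiplier is $\Theta(d)$. For $\gamma=\sqrt2+\varepsilon<\alpha$ and $d\ge1/\varepsilon$ we have $A=\lceil\gamma^2/(\gamma^2-2)\rceil-1$, so the best multiplier is $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. Part 2 also excludes algorithms that return bottleneck $\gamma L^\star_{\le k}$ with $\beta k$ Steiner points, for the same values of $\beta$: one can run such an algorithm for every $k\le m$ in Lemma 4.1.

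## 5 A matching algorithm for 2-branching trees

We first replace a 2-branching tree by simple pieces, at the cost of a factor $\alpha$ in edge length. Choosing the best pieces is still NP-hard. The pieces that cause this hardness, however, save enough Steiner points to pay for an approximate choice.

### 5.1 Links, fans and plans

Fix $R>0$. The *level* of a pair of terminals is $\lambda(ab):=\lceil\|a-b\|/R\rceil-1$.

- A *link* is a pair $ab$. Its weight is $\lambda(ab)+1$.

- A *fan* consists of $r\le5$ pairs $ab_1,\dots,ab_r$ and positive integers $j_1,\dots,j_r$ such that some point $z$, the *hub*, satisfies $\|z-a\|\le R$ and $\|z-b_i\|\le j_iR$ for all $i$. Its weight is $\varphi(r)+\sum_i j_i$, where $\varphi(1)=\varphi(2)=1$ and $\varphi(3)=\varphi(4)=\varphi(5)=2$.

A *plan* for a set of terminals is a collection of links and fans whose pairs form a spanning tree of that set. A fan can be built with $1+\sum_i j_i$ edges of length at most $R$. Weight thus counts edges, with a surcharge of one for each fan with at least three pairs.

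**Lemma 5.1.** *If $P$ has a 2-branching tree with at most $k$ Steiner points and bottleneck at most $R/\alpha$, then $P$ has a plan of weight at most $p+k-1$.*

*Proof.* Scale so that $R=\alpha$. Tree edges then have length at most $1$, and terminal–terminal edges are links of weight $1$. It suffices to find a plan of weight at most $N$ for the terminals of each full component with $N$ edges.

Such a component is described by the following data:

- points $u,v$ and an integer $n\ge\|u-v\|$;
- a partition of its terminals into *sides* $U$ and $V$, with $n\ge1$ if both are nonempty;
- a positive integer *leg* $h_a$ for each terminal, with $\|a-u\|\le h_a$ on $U$ and $\|a-v\|\le h_a$ on $V$.

Here $N=n+\sum_a h_a$. With fewer than two branching points, we take $V=\emptyset$ and $n=0$. We prove the claim for all such data, by induction on the number of terminals. One terminal needs the empty plan.

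*Step 1: removing a leg.* If $\|a-b\|\le\alpha h_a$ for some $b\ne a$, delete $a$, apply induction, and add the link $ab$. This is the leaf removal of Graham and Hwang [1976]. We may thus assume
$$\|a-b\|>\alpha\max\{h_a,h_b\}\qquad\text{for all }a\ne b. \tag{2}$$
By Lemma 2.1, the directions from $u$ to the terminals of $U$ have pairwise inner products below $-1/3$. Hence $|U|\le3$.

Let $q$ be the shortest leg of a nonempty side $U$, and let $N_U$ be the sum of its legs. If $q=1$, then (2) gives $h+1>\alpha h$ for every other leg $h$ of $U$, so all legs equal $1$. A side with three legs equal to $1$ is a *unit triple*. The same statements hold for $V$.

*Step 2: a plan for one side.* We construct a plan for $U$ of weight at most $N_U-C_U$, with an integer $C_U\ge0$. Say that $U$ has *offset* $\delta$ *at* $r$ if every point within $r$ of $u$ is within $r+\alpha C_U+\delta$ of a terminal of $U$. The shortest leg gives offset $q-\alpha C_U$ at every $r$. We claim:

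- **(a)** Every side has offset $1$ at all $r\ge1$.
- **(b)** A side with one or three terminals, other than a unit triple, has $C_U\ge1$ and offset $0.11$ at all $r\ge1$.
- **(c)** A unit triple has offset $0.52$ at all $r\ge2$.

If $|U|=1$, take $C_U=q$.

If $|U|=2$, use one link and put $C_U:=N_U-\lceil N_U/\alpha\rceil\ge2q-\lceil2q/\alpha\rceil$. The last expression is $0$ for $q=1$, is $1$ for $q=2$, and always exceeds $0.77q-1$. In all cases
$$q\le\alpha C_U+1. \tag{3}$$

Let $|U|=3$, with directions $w_1,w_2,w_3$. Since $\|w_1+w_2+w_3\|<1$, every point $x$ has $\langle w_i,x-u\rangle\ge-\|x-u\|/3$ for some $i$. If all legs equal $q$, every point within $r$ of $u$ is therefore within
$$f_q(r):=\sqrt{r^2+q^2+\tfrac23rq}$$
of a terminal of $U$. Note that $f_q(r)-r$ is nonincreasing in $r$, and that $f_1(2)=f_2(1)=\sqrt{19/3}<2.52$.

- *Case $q=1$.* The fan with hub $u$ has weight $3$. Take $C_U=0$. Then (a) holds, and (c) follows from the bound on $f_1(2)$.

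- *Case $2\le q\le4$.* Let $b$ have leg $q$. Choose a hub on $[u,b]$ within $\alpha$ of $b$ and within $q-\alpha$ of $u$. If the other legs are $h$ and $h'$, this gives a fan of weight
$$\lceil(h+q)/\alpha\rceil+\lceil(h'+q)/\alpha\rceil-1 .$$
The function $h-\lceil(h+q)/\alpha\rceil$ is nondecreasing on the integers, and $\lceil2q/\alpha\rceil=q+1$. So we may take $C_U=q-1$. For $q=3,4$ we get $q\le\alpha C_U$, which proves (b).

  For $q=2$, observe that $\|w_1+w_2\|\ge-\langle w_1+w_2,w_3\rangle>2/3$. Hence $\langle w_1,w_2\rangle>-7/9$, and likewise for the other pairs. A terminal with leg $h\ge3$ would be at squared distance at most $h^2+4+\frac{28}{9}h\le\frac83h^2$ from $b$, contrary to (2). All legs thus equal $2$, and $f_2(1)<1+\alpha$ proves (b).

- *Case $q\ge5$.* The minimum spanning tree of three points is at most $2/\sqrt3$ times as long as any network joining them [Gilbert and Pollak, 1968]. Its two links therefore have total weight less than $N_U/\sqrt2+2$. We may take an integer $C_U>0.878q-2$. This gives $C_U\ge3,4,5$ for $q=5,6,7$, and $\alpha C_U\ge q$ for $q\ge8$. Since $5-3\alpha<0.11$, (b) follows.

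*Step 3: joining the sides.* If one side is empty, Step 2 completes the proof. Otherwise put $m:=n+C_U+C_V$. It suffices to join the two plans at an additional weight of at most $m$.

Suppose first that one side, say $U=\{a,b\}$, has two terminals, with $h_b=q$. By (a), some $c\in V$ lies within $r:=n+\alpha C_V+1$ of $u$. Put $J:=\lceil N_U/\alpha\rceil$. There is a point $z$ with
$$\|z-b\|\le\alpha,\qquad \|z-a\|\le(J-1)\alpha,\qquad \|z-c\|\le r+q-\alpha .$$
Indeed, for $q\ge2$ take $z\in[u,b]$ within $\alpha$ of $b$ and within $q-\alpha$ of $u$. For $q=1$ we have $J=2$, and we move from $u$ toward $c$ by $\alpha-1$, stopping at $c$ if it is reached. By (3),
$$r+q-\alpha\le\alpha(C_U+C_V)+n+2-\alpha\le\alpha m,$$
because $2-\alpha<\alpha-1$ and $n\ge1$. Replace the link $ab$ by the fan with pairs $ba$ and $bc$. Its weight is $J+m$, as required.

Suppose next that both sides have one or three terminals and that one of them, say $U$, is not a unit triple. By (b), some $a\in U$ lies within $r:=n+\alpha C_U+0.11\ge2$ of $v$. By (b) or (c), some terminal of $V$ lies within
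$$r+\alpha C_V+0.52=\alpha(C_U+C_V)+n+0.63\le\alpha m$$
of $a$, since $\alpha-1>0.63$. One link of weight at most $m$ joins the sides.

Finally, let both sides be unit triples. If $n\ge2$, applying (c) twice gives a pair at distance at most $n+1.04\le\alpha n$, and again one link suffices. If $n=1$, all six terminals lie within $3/2<\alpha$ of the midpoint of $[u,v]$. They form a single fan of weight $2+5=7=N$. ∎

Only the last case uses a fan with more than two pairs. It is the configuration of Proposition 3.1.

### 5.2 Semi-local optimization in a graphic matroid

Let $\mathcal M$ be a graphic matroid. Let $\mathcal B$ be an explicitly listed family of nonempty independent sets, called *bundles*. We assume that $\mathcal B$ is closed under taking nonempty subsets and contains all independent singletons. A *cover* is a partition of a base of $\mathcal M$ into bundles. For an independent set $Z$, the bundles that remain independent in the contraction $\mathcal M/Z$ satisfy the same assumptions.

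We need a guarantee that loses nothing on parts of size one or two. The algorithm and its final averaging follow Duh and Fürer [1997]. Their alternating-path arguments are replaced by an exchange lemma.

Give each bundle private parallel copies of its elements. The *profile* $x\in\mathbb Z^{\mathcal B}$ of a base of the enlarged matroid counts the elements taken from each bundle. Every profile comes from a cover whose part sizes are its nonzero entries, and every cover gives a profile.

Profiles are the bases of an integer polymatroid, so they have the following exchange property [Herzog and Hibi, 2002]. If $x,y$ are profiles and $y_i\ne x_i$, there is an index $j\ne i$ such that moving $y_i$ and $y_j$ one unit toward $x_i$ and $x_j$ gives a profile.

Let $\sigma(x)$ be the number of entries equal to $1$, and let $\hat x_i:=\max\{x_i-2,0\}$.

**Lemma 5.2.** *If a profile $y$ does not minimize $\sigma$, there is a profile $y'$ with $\sigma(y')<\sigma(y)$ and $\|\hat y'-\hat y\|_1\le1$.*

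*Proof.* Fix $x$ with $\sigma(x)<\sigma(y)$. Among the profiles $z$ with $\hat z=\hat y$ and $\sigma(z)=\sigma(y)$, choose one nearest to $x$ in the $\ell_1$ norm. Some index $i$ has $z_i=1\ne x_i$. The exchange property gives a profile $z'$ that is nearer to $x$, has $z'_i\in\{0,2\}$, and differs from $z$ by one unit in one further entry $j$.

If $z'_j=1$, then $z_j\in\{0,2\}$. Thus $\hat z'=\hat y$ and $\sigma(z')=\sigma(y)$, contrary to the choice of $z$. So $z'_j\ne1$, and $y':=z'$ has both required properties. ∎

**Lemma 5.3.** *A cover with the fewest singleton parts can be found in polynomial time.*

*Proof.* Larger parts split into parts of size two and three, so we may discard all bundles of size greater than three. Then $\hat y$ is the incidence vector of the family of triples in the cover.

Given a family of disjoint triples with independent union, the best completion by pairs and singletons is found by contracting the triples and solving a graphic matroid parity problem. This takes polynomial time [Lovász, 1980; Gabow and Stallmann, 1986].

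Starting from any cover, try every such family that differs from the current one in at most one triple. By Lemma 5.2, one of these improves the cover unless it is optimal. The number of improvements is at most the rank. A similar local search appears in the general factor algorithm of Cornuéjols [1988]. ∎

**Theorem 5.4.** *Let $H_r:=1+\frac12+\dots+\frac1r$. One can find in polynomial time a cover whose number of parts is at most*
$$\sum_{Y\in\mathcal Y}\Bigl(H_{\max\{|Y|,2\}}-\tfrac12\Bigr)$$
*for every cover $\mathcal Y$. In particular, parts of $\mathcal Y$ of size at most two are charged $1$, and parts of size at most five are charged at most $107/60<2$.*

*Proof.* Let $h\ge3$ bound the bundle sizes, and let $\sigma^\star$ be the minimum number of singleton parts. Call a cover of a contraction *good* if it has exactly $\sigma^\star$ singleton parts.

Run phases $t=h,h-1,\dots,3$. In phase $t$, repeatedly select and contract a bundle of size $t$, provided that the resulting contraction still has a good cover. No cover of such a contraction has fewer than $\sigma^\star$ singletons, since the selected bundles can be added back. Lemma 5.3 therefore performs the test. Finish with a good cover of what remains.

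Let $\mathcal M_t$ be the contraction at the start of phase $t$, and let $\mathcal M_2$ be the final one. Write $n_t$ for the rank of $\mathcal M_t$. Every good cover of $\mathcal M_t$ has parts of size at most $t$. Indeed, suppose it has a part of size $t'>t$. Adding back the bundles selected after phase $t'$ shows that this part could still have been selected when that phase ended.

The base partitioned by $\mathcal Y$ contains a base of $\mathcal M_t$. Restricting the parts to it gives a profile $y$ of $\mathcal M_t$. At most $\sigma(y)-\sigma^\star$ applications of Lemma 5.2 turn $y$ into the profile of a good cover, whose entries are at most $t$. Since $t\ge2$,
$$\sum_i\max\{y_i-t,0\}\le\sigma(y)-\sigma^\star .$$
Put $m_t:=n_t+\sigma^\star$ and $r_Y:=\max\{|Y|,2\}$. As $n_t=\sum_i y_i$, we obtain
$$m_t\le\sum_i\min\{y_i,t\}+\sigma(y)\le\sum_{Y\in\mathcal Y}\min\{r_Y,t\}. \tag{4}$$

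The final good cover has $m_2/2$ parts, and phase $t$ selects $(m_t-m_{t-1})/t$ bundles. The total is
$$\sum_{t=2}^{h-1}\frac{m_t}{t(t+1)}+\frac{m_h}{h}.$$
By (4), each $Y$ contributes at most
$$\sum_{t=2}^{h-1}\frac{\min\{r_Y,t\}}{t(t+1)}+\frac{r_Y}{h}=H_{r_Y}-\tfrac12 .\qquad∎$$

### 5.3 From plans to trees

**Lemma 5.5.** *Given $P$ and a rational $R>0$, one can construct in polynomial time a tree with bottleneck at most $R$ and at most one branching point per full component, whose number of edges is at most the weight of every plan for $P$.*

*Proof.* For each level $j\ge1$ that occurs, take the graphic matroid of the pairs of level $j$, with all pairs of lower level contracted. Let $\mathcal M$ be the direct sum of these matroids, which is graphic. The minimum spanning trees for the costs $\lambda$ are exactly the unions of a base of $\mathcal M$ with a maximal forest of level-zero pairs. They all have the same total level $\Lambda$ and the same number $N_0$ of level-zero pairs.

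Call a fan *tight* if $j_i=\lambda(ab_i)$ for all $i$. The bundles are the pair sets of tight fans that are independent in $\mathcal M$. They are closed under taking nonempty subsets, and every pair of positive level is a tight fan on its own.

There are at most $p^6$ candidate bundles. For each, a hub exists exactly when
$$\min_z\max_i\bigl(\|z-a_i\|^2-R_i^2\bigr)\le0,$$
where $a_i$ and $R_i$ are the centers and radii of at most six balls. After separating the common term $\|z\|^2$, this is a rational convex quadratic program with linear constraints. It can be solved exactly in polynomial time.

Apply Theorem 5.4, and let the resulting cover have $\mu$ parts. Build each fan from its hub and add a maximal level-zero forest. This gives a tree of the required form with $N_0+\Lambda+\mu$ edges.

Now consider any plan. The triangle inequality gives $\lambda(ab_i)\le j_i$ in each fan. If the inequality is strict, replace that pair by a link. This removes weight at least $j_i$ and adds $\lambda(ab_i)+1\le j_i$. We may thus assume that all fans are tight.

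If the spanning tree of the plan is not minimum for $\lambda$, some pair $e$ can be exchanged for a pair $e'$ of lower level. Insert $e'$ as a link. This removes weight at least $\lambda(e)$ and adds $\lambda(e')+1\le\lambda(e)$. Repeating the exchange, we reach a minimum spanning tree without increasing the weight.

Regard each link of positive level as a fan with one pair. The plan now defines a cover $\mathcal Y$ and has weight $N_0+\Lambda+\sum_{Y\in\mathcal Y}\varphi(|Y|)$. Theorem 5.4 gives $\mu\le\sum_{Y\in\mathcal Y}\varphi(|Y|)$. ∎

**Theorem 5.6.** *For every $\varepsilon>0$, a deterministic algorithm returns a 2-branching tree with at most $k$ Steiner points and bottleneck at most $(\sqrt{8/3}+\varepsilon)L^{(2)}_{\le k}$. It runs in time polynomial in the input length and $\log(1/\varepsilon)$, even when $d$ is part of the input. For every fixed $d\ge3$, no polynomial-time algorithm achieves a constant factor below $\sqrt{8/3}$ for 2-branching trees unless P = NP.*

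*Proof.* Say that $R$ *succeeds* if the tree of Lemma 5.5 has at most $p+k-1$ edges, that is, at most $k$ Steiner points. By Lemma 5.1, every $R\ge\alpha L^{(2)}_{\le k}$ succeeds.

Every $R\ge\operatorname{diam}(P)$ succeeds as well. Every $R<\operatorname{diam}(P)/(p+k-1)$ fails, by the diameter bound of Braun et al. Bisect between a failing value and a succeeding value until their ratio is at most $1+\varepsilon/\alpha$. The failing value is below $\alpha L^{(2)}_{\le k}$, so the succeeding value gives the required tree.

For the lower bound, the trees in the first case of Theorem 4.2 are 2-branching. In the second case, $L^{(2)}_{\le k}\ge L^\star_{\le k}>\gamma$. ∎

## 6 Conclusion

We have placed three limits on efficient methods for the EBSTP in fixed dimension $d\ge3$, assuming P ≠ NP.

1. No polynomial-time lower bound is always within a constant factor smaller than $\sqrt{8/3}$ of the optimum. The worst-case root gap therefore stays above $38.7\%$.
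2. The factor $\sqrt{8/3}$ is exact for 2-branching trees. A stronger hardness result would need full components with at least three branching points.
3. For unrestricted trees, a smaller factor $\gamma\ge1$ costs a budget multiplier of $(1+o(1))\ln A(d,\gamma)$ as $A(d,\gamma)\to\infty$.

Two questions remain open.

- Is $\sqrt{8/3}$ also the threshold for unrestricted trees when $d\ge3$? Theorem 5.6 compares only with $L^{(2)}_{\le k}$, which can exceed $L^\star_{\le k}$.
- Can the planar hardness factor $\sqrt2$ be raised? Both the tetrahedral junction and the disjoint wires of Lemma 4.1 need a third dimension.
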